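\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\bD}{\mathbf D}

\title{Mirrored performance and neutrality of fixed vote-count rules:\\
a proof by one coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the ViSE (Voting in Stochastic Environment) model, agents vote on
random proposals to change their capitals. Chebotarev and Afonkin showed
that, for individualists using a fixed vote-count rule, neutrality on
integer vote totals is equivalent to mirrored performance on all atomless
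symmetric location families, and also to mirrored total performance on
the uniform family alone. Their derivation of neutrality requires an
auxiliary polynomial, a differential equation, a comparison of degrees,
and a change of variable. We replace these four steps by reading off one
coefficient. The shift identity and the mirror theorem are proved along
the way, so the account is self-contained. The same idea shows that, for
individualists, any atomless symmetric location family with finite
variance can replace the uniform one, and that the uniform test remains
valid, on the attainable vote totals, for societies of utilitarian groups.
\end{abstract}

\noindent\textbf{Keywords:} ViSE model, Majority voting, Neutrality,
Mirrored performance, Stochastic environment

\section{Introduction}\label{s:intro}

A society that votes on random proposals may do worse than one that does
not vote at all. In a hostile environment, a majority can accept too much;
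in a generous one, it can reject too much. \citet{CA} proved that, under
natural symmetry conditions, these two losses mirror each other. They also
proved a converse for individualists using a fixed vote-count rule: the
mirror image appears only if the rule treats acceptance and rejection
alike.

The passage from symmetric decisions to mirrored gains is a direct
calculation, and nearly all the work lies in the converse. We show that
the converse has a simple cause. When support is rare, each vote total is
much less likely than the one below it. A departure from neutrality at the
lowest offending total therefore cannot be offset at higher totals.

\subsection{The ViSE model}

There are $n\ge1$ agents. A \emph{proposal} $\bx=(x_1,\ldots,x_n)$ lists
their gains. It is drawn from a \emph{proposal generator}
$\bX=(X_1,\ldots,X_n)$, also called the environment, whose components are
i.i.d.\ and integrable, with mean $\mu$. The agents receive these gains if
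the proposal is accepted and nothing otherwise. Their voting strategies
and the social decision rule together form a \emph{voting body}. The body
may randomize, and it may use the distribution of $\bX$.

An \emph{individualist} casts the vote $1$, $\frac12$, or $0$ when their
own gain is positive, zero, or negative, respectively. A \emph{fixed
vote-count rule} accepts with probability $V(k)$ when the votes sum to
$k$, with the same function $V$ in all environments. No monotonicity of
$V$ is assumed.

Accepting all proposals gives each agent the expected gain $\mu$, and
rejecting all gives zero. The \emph{performance} of a voting body for an
agent is that agent's expected gain minus $\max\{\mu,0\}$; Chebotarev and
Afonkin also call it the expected relative capital gain. The \emph{total
performance} is the sum over all agents.

A \emph{symmetric location family} consists of the generators $\bX^\mu$,
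$\mu\in\R$, with components distributed as $X^0+\mu$, where $X^0$ is
integrable and symmetric about zero. The family is \emph{atomless} if
$X^0$ is. Performance on a family is \emph{mirrored} if it is an even
function of $\mu$.

\subsection{Contributions}

We address two questions.

\begin{enumerate}
\item \emph{Why does mirrored performance force neutrality?}
Theorems~\ref{t:shift}--\ref{t:neutral} are the three theorems of
\citet[Sections~3, 5.1, and~5.2]{CA}, at their original strength. The
first two already have very short proofs, which we only condense. Our
contribution is the proof of the converse in Theorem~\ref{t:neutral},
which concerns individualists using a fixed vote-count rule. It needs only
the lowest coefficient of a polynomial. Remark~\ref{r:compare} compares
the two proofs.

\item \emph{Where else does the argument work?}
For individualists and a fixed vote-count rule, neutrality can be tested
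on any one atomless symmetric location family with finite variance
(Appendix~\ref{a:variance}). This includes the Gaussian test of
\citet[Appendix~B]{CA}. The uniform test also extends to utilitarian
groups, on the totals they can attain (Appendix~\ref{a:groups}). For
groups of this type, it answers a question left open in the Conclusion of
that paper. The main proof uses neither appendix.
\end{enumerate}

\subsection{Relation to earlier work}

\paragraph{Neutrality and reversal}
Neutrality between two alternatives is one of the axioms of \citet{May}.
Its connection with mirrored performance is due to \citet{CA}, as is the
reduction of the converse to equation~\eqref{e:poly} below. Theirs is the
only earlier proof of the converse that we know. \citet[Theorem~3]{CI}
give a related result in the forward direction: for individualists and
utilitarian groups, reflected thresholds yield equal expected gains when
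the gain distribution is continuous and symmetric about zero.

\paragraph{Vote totals and leading terms}
The expansion of expected gain over vote totals appears, for threshold
rules and general gain distributions, in \citet[Theorem~1]{Mal}. Comparing
orders of vanishing is a classical device; it gives a standard proof that
the Bernstein polynomials are linearly independent. Chebotarev and Afonkin
themselves use leading terms in their appendices, to establish the
Gaussian pit of losses and to exclude nonzero solutions of the
differential equation in their Gaussian test. Our observation is that the
device applies directly to the difference between the performances in
opposite environments, so that no differential equation is needed.

\subsection{Basic notation}

Let $I_\bX(\bx)$ be the probability that the voting body accepts $\bx$ in
environment $\bX$. It depends on $\bX$ only through its distribution. The
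vector $\bD_\bX$ of implemented gains has expectation
$\E\bD_\bX=\E[\bX I_\bX(\bX)]$. Define the \emph{defect}
\[
w_\bX(\bx)=I_\bX(\bx)+I_{-\bX}(-\bx)-1 .
\]
The body is \emph{antisymmetric} if the defect is zero for every generator
and every proposal possible under it. On a symmetric location family,
$g_i(\mu)$ denotes agent $i$'s expected gain, and
$R_i(\mu)=g_i(\mu)-\max\{\mu,0\}$ the performance for that agent.

Section~\ref{s:example} shows the idea for three voters.
Section~\ref{s:shift} derives the shift identity, and
Section~\ref{s:mirror} proves the mirror theorem and its converse. The
appendices contain the two extensions.

\section{A motivating example: three individualists}\label{s:example}

Let three individualists have gains uniform on $[-2q,2p]$, where $0<p<1$
and $q=1-p$. Accepting the proposals with exactly $k$ votes contributes
the following amount to their expected total gain.
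\begin{center}
\begin{tabular}{@{}lcccc@{}}
\toprule
Vote total $k$ & $0$ & $1$ & $2$ & $3$\\
\midrule
Contribution & $-3q^4$ & $3pq^2(p-2q)$ & $3p^2q(2p-q)$ & $3p^4$\\
Lowest term in $p$ & $-3$ & $-6p$ & $-3p^2$ & $3p^4$\\
\bottomrule
\end{tabular}
\end{center}
The contributions begin with different powers of $p$, so no nontrivial
linear combination of them vanishes identically. As we shall see, mirrored
performance says that one such combination does vanish, namely the one
with coefficients $V(k)+V(3-k)-1$. These coefficients must all be zero,
which is neutrality.

\section{Expected gains in opposite environments}\label{s:shift}

The defect determines how expected gains respond to a reversal of the
environment. Write $\mathbf1=(1,\ldots,1)$.

\begin{theorem}[Shift identity]\label{t:shift}
For any voting body and any proposal generator $\bX$ with component mean
$\mu$,
\begin{equation}\label{e:shift}
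\E\bD_\bX-\E\bD_{-\bX}=\mu\mathbf1+\E[\bX\,w_\bX(\bX)].
\end{equation}
Hence $\E\bD_{-\bX}=\E\bD_\bX-\mu\mathbf1$ if and only if
$\E[\bX\,w_\bX(\bX)]=\mathbf0$. In particular, this holds for every
generator if the body is antisymmetric.
\end{theorem}

\begin{proof}
Average the identity
$\bx I_\bX(\bx)-(-\bx)I_{-\bX}(-\bx)=\bx+\bx\,w_\bX(\bx)$
over proposals $\bx$ drawn from $\bX$.
\end{proof}

\section{Mirrored performance and neutrality}\label{s:mirror}

\subsection{From symmetric decisions to mirrored gains}

\begin{theorem}[Mirrored performance]\label{t:mirror}
For any voting body and any symmetric location family, the following are
equivalent:
\begin{enumerate}
\item[\textup{(a)}] every $R_i$ is even;
\item[\textup{(b)}] $g_i(\mu)-g_i(-\mu)=\mu$ for all $i$ and $\mu$;
\item[\textup{(c)}] every $g_i$ has the form $g_i(\mu)=\mu/2+h_i(\mu)$
with $h_i$ even.
\end{enumerate}
All three hold if the body is antisymmetric.
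\end{theorem}

\begin{proof}
Since $\max\{\mu,0\}=\mu/2+|\mu|/2$, each condition says that
$g_i(\mu)-\mu/2$ is even for all $i$. The generators $-\bX^\mu$ and
$\bX^{-\mu}$ are equally distributed, so \eqref{e:shift} gives
\begin{equation}\label{e:gap}
R_i(\mu)-R_i(-\mu)=g_i(\mu)-g_i(-\mu)-\mu
=\E[X_i^\mu\,w_{\bX^\mu}(\bX^\mu)].
\end{equation}
This is zero for an antisymmetric body.
\end{proof}

\subsection{From mirrored gains to neutrality}

\begin{theorem}[Characterization of neutrality]\label{t:neutral}
Let $n\ge1$ individualists use a fixed vote-count rule $V$. The following
are equivalent:
\begin{enumerate}
\item[\textup{(i)}] the rule is neutral on integer totals:
$V(k)+V(n-k)=1$ for $k=0,\ldots,n$;
\item[\textup{(ii)}] every $R_i$ is even on every atomless symmetric
location family;
\item[\textup{(iii)}] $\sum_iR_i$ is even on the uniform family
$U[\mu-1,\mu+1]$, $\mu\in\R$.
\end{enumerate}
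\end{theorem}

\begin{proof}
Put $w_k=V(k)+V(n-k)-1$. On an atomless family, almost surely the vote
total is the number $K$ of positive gains and the opposite proposal
receives $n-K$ votes. The defect in \eqref{e:gap} is then $w_K$. Thus (i)
implies (ii), and (ii) clearly implies (iii).

Assume (iii). Take $0<p<1$, $q=1-p$, and $\mu=p-q$, so that gains are
uniform on $[-2q,2p]$. A gain is positive with probability $p$; its
conditional mean is $p$ if it is positive and $-q$ if it is negative.
Summing \eqref{e:gap} over the agents and conditioning on the signs of the
gains, we obtain
\begin{equation}\label{e:poly}
0=\sum_{k=0}^n w_k\binom nk p^kq^{n-k}\,[kp-(n-k)q],\qquad 0<p<1.
\end{equation}
If (i) fails, let $r$ be the least index with $w_r\ne0$. Then $r<n$,
because $w_n=w_0$. The right side of \eqref{e:poly} is a polynomial in $p$
in which $p^r$ has coefficient $-(n-r)\binom nr w_r\ne0$, a contradiction.
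\end{proof}

\begin{remark}\label{r:compare}
Up to \eqref{e:poly}, the argument follows \citet[Section~5.2]{CA}. They
continue in four steps. First, they introduce
$F(p)=\sum_kw_k\binom nkp^kq^{n-k}$ and rewrite \eqref{e:poly} as
$pqF'+n(p-q)F=0$. Second, they solve this equation with an integrating
factor, obtaining $F=c(pq)^n$. Third, they compare degrees to get $c=0$.
Fourth, they substitute $t=p/q$ to deduce that every $w_k$ vanishes. Their
last step is itself a proof of linear independence, for the polynomials
$p^kq^{n-k}$. The terms of \eqref{e:poly} can be separated just as easily,
which makes the first three steps unnecessary.
\end{remark}

\section{Conclusion}

\paragraph{What the coefficient means}
As $p\to0$ in the uniform family, winners gain almost nothing and losers
lose about one unit each on average. A proposal supported by $r<n$
individualists has probability about $\binom nrp^r$ and costs society about
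$n-r$. Higher totals are too rare to compensate for a defect at $r$. This
is why a fixed vote-count rule with mirrored performance must be neutral
on integer totals.

\paragraph{Other environments and societies}
This explanation uses only orders of magnitude, and the appendices apply
it where the exact polynomial \eqref{e:poly} is unavailable. We do not
settle the converse for majoritarian groups, which vote as blocs according
to an internal majority. There, different vote totals can have
probabilities of the same order.

\appendix

\section{Testing neutrality on a family with finite variance}
\label{a:variance}

\begin{proposition}\label{p:variance}
Theorem~\ref{t:neutral} remains true if the uniform family in
\textup{(iii)} is replaced by any one atomless symmetric location family
with finite variance, for example a Gaussian family.
\end{proposition}

\begin{proof}
Only (iii)$\Rightarrow$(i) needs proof. Let $\omega\in(0,\infty]$ be the
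supremum of the support of $X^0$. For $0<t<\omega$, put $X=X^0-t$ and
\[
p=\Pr(X>0),\quad q=1-p,\quad a=\E(X\mid X>0),\quad b=-\E(X\mid X<0).
\]
Then $0<p\le\frac12$, and $p\to0$ as $t\uparrow\omega$ because $X^0$ is
atomless. From $pa-qb=-t$ we get $b\ge t$. The function
\[
f(t)=tpa=t\int_t^\infty\Pr(X^0>y)\,dy
\]
is positive on $(0,\omega)$ and has derivative $p(a-t)$. Since
$f(t)\le\E[(X^0)^2;\,X^0>t]\to0$ as $t\uparrow\omega$, this derivative is
negative along some sequence $t\uparrow\omega$. Along that sequence,
$0<a/b<1$.

As in \eqref{e:poly}, evenness of total performance gives, after division
by $b$,
\begin{equation}\label{e:general}
0=\sum_{k=0}^nw_k\binom nkp^kq^{n-k}\Bigl[k\,\frac ab-(n-k)\Bigr].
\end{equation}
Suppose (i) fails, and let $r$ be the least index with $w_r\ne0$. Since
$w_k=w_{n-k}$, we have $r\le n/2$. Consider \eqref{e:general} along the
chosen sequence. If $r=n/2$, all other $w_k$ vanish, and the remaining
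bracket is $r(a/b-1)\ne0$, a contradiction. If $r<n/2$, the bracket at
$k=r$ is at most $2r-n\le-1$, and every bracket has absolute value at most
$n$. After division by $p^r$, the term $k=r$ stays away from zero while
all other terms tend to zero. This is again a contradiction.
\end{proof}

The variance assumption cannot simply be omitted.

\begin{example}
Let $X^0$ have density $\frac12(1+y^2)^{-3/2}$. This rescaled Student
distribution with two degrees of freedom has finite absolute moments of
all positive orders below $2$. For $X=X^0+\mu$, define $p,a,b$ as above
and put $s=\sqrt{1+\mu^2}$. Integration gives
\[
p=\frac{s+\mu}{2s},\qquad pa=\frac1{2s}+\mu p=\frac{s+\mu}2 .
\]
Thus $a=s$, and $b=s$ by symmetry. The equality $a=b$ is a form of the
known fact that the expectiles and quantiles of this distribution coincide
\citep{Koenker}; see also \citet{NBA}.

Let an even number $n$ of individualists accept a proposal exactly when it
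has more than $n/2$ votes. Then $w_{n/2}=-1$ and all other $w_k$ vanish.
The expected total gain at a tie is $\frac n2(a-b)=0$ for every $\mu$. By
\eqref{e:gap}, total performance is mirrored on this family, although the
rule is not neutral.
\end{example}

\section{Testing neutrality in a society of utilitarian groups}
\label{a:groups}

Each member of a \emph{utilitarian group} votes $1$, $\frac12$, or $0$
when the group's total gain is positive, zero, or negative, respectively.
An individualist is a group of size one.

\begin{proposition}\label{p:groups}
Let society be partitioned into utilitarian groups and use a fixed
vote-count rule $V$. Let $\mathcal K$ be the set of sizes of unions of
groups, including $0$ and $n$. Then statements \textup{(i)--(iii)} of
Theorem~\ref{t:neutral} are equivalent, with \textup{(i)} required only
for $k\in\mathcal K$.
\end{proposition}

\begin{proof}
On an atomless family, every group's total gain is almost surely nonzero.
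The vote total $K$ then lies in $\mathcal K$, and the opposite proposal
receives $n-K$ votes. The defect in \eqref{e:gap} is again $w_K$, which
gives (i)$\Rightarrow$(ii)$\Rightarrow$(iii).

Assume (iii), take gains uniform on $[-2q,2p]$ with $q=1-p$, and let
$p\to0$. A group of size $m$ supports a proposal if all its members gain,
and only if each member's gain exceeds $-2(m-1)p$. Its probability of
support thus lies between $p^m$ and $(mp)^m$. The groups are independent,
so for each $k\in\mathcal K$ and small $p$, the ratio $\Pr(K=k)/p^k$ lies
between two positive constants.

Given support, the group's expected total gain lies in $[0,2mp]$ and tends
to $0$. Given opposition, it tends to $-m$, because opposition has
probability tending to one, the gains are bounded by $2$ in absolute
value, and the unconditional mean is $m(p-q)$. By independence,
$\E(\sum_iX_i\mid K=k)\to k-n$ for each $k\in\mathcal K$.

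By (iii) and \eqref{e:gap},
\[
0=\sum_{k\in\mathcal K}w_k\Pr(K=k)\,
\E\Bigl(\sum_{i=1}^nX_i\Bigm|K=k\Bigr).
\]
Suppose that $r$ is the least element of $\mathcal K$ with $w_r\ne0$. Then
$r<n$, because $w_n=w_0$. After division by $p^r$, the term $k=r$ stays
away from zero and all other terms tend to zero, a contradiction.
\end{proof}

\end{document}
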